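\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Norm}[1]{\Bigl\lVert #1\Bigr\rVert}
\newcommand{\eqd}{\overset{d}{=}}

\title{Cut and Resample in Hilbert Space:\\ A Short Proof that Rectified Flow Preserves Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
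\maketitle

\begin{abstract}
Rectified flow turns a random interpolation into an ordinary differential equation with the same marginal distributions. Zhang and Scott proved this property in separable Hilbert spaces, using a superposition principle that rests on the theory of metric currents. We give a short, self-contained proof of their theorem. Following an idea of Brunick and Shreve, we redraw the path at finitely many times, conditionally on its current position. This leaves every marginal unchanged, and one orthogonality estimate shows that the new process nearly solves the differential equation. A weak limit solves it exactly. The proof needs no continuity equation, mollification or finite-dimensional projection. It also applies to absolutely continuous paths, and requires uniqueness only for almost every initial value.
\end{abstract}

\section{Introduction}

Rectified flow \cite{liu} generates data by solving an ordinary differential equation (ODE). One starts from a process $\{X_t\}$ joining noise to data, averages its velocity given its position, and follows the resulting vector field. The method is correct because the solution has the law of $X_t$ at every time $t$. When the data are functions, this marginal preserving property is needed in infinite dimensions. Zhang and Scott \cite[Theorem 5]{zs} established it in every separable Hilbert space.

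The difficulty is that the averaged velocity is only measurable, and uniqueness for the ODE is assumed without any stability estimate. The main task is therefore to produce \emph{some} random solution of the ODE with the right marginals. In \cite{zs}, this solution comes from a general superposition principle, which builds a measure on paths out of a solution of the continuity equation.

In rectified flow, however, a measure on paths is available from the start: the law of $\{X_t\}$. We modify it directly. At each point of a time grid, we forget the past and continue along a fresh path through the current position. The marginals do not change. On a suitable grid, the differences between the actual and the averaged velocity are close to martingale differences, so they cancel. The resulting proof has three short lemmas and uses only textbook facts.

Section~\ref{sec:related} describes earlier work and the ideas we borrow. Section~\ref{sec:main} states the results, Section~\ref{sec:compare} compares the proof with other routes, and Section~\ref{sec:end} concludes. The whole proof of the main theorem is in Sections~\ref{app:tools}--\ref{app:main} of the appendix.

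\section{Related work}
\label{sec:related}

Liu, Gong and Liu \cite[Theorem 3.3]{liu} proved marginal preservation in $\RR^d$. They show that both curves of marginals satisfy the same continuity equation, and then quote a uniqueness theorem for that equation. Chambolle and Hertrich \cite{ch} use the Euclidean superposition principle to define rectified couplings when the ODE is not uniquely solvable.

For the Euclidean superposition principle, see Ambrosio, Gigli and Savar\'e \cite[Theorem 8.2.1]{ags}. It was extended to $\RR^\infty$ by Ambrosio and Trevisan \cite{at}, and to metric spaces by Stepanov and Trevisan \cite{st}. An appendix of Pinzi, Riva and Savar\'e \cite{prs} treats reflexive Banach spaces. We use none of these results. We do borrow a standard device from the proof in \cite{ags}: a Borel field is replaced by a continuous one before passing to a weak limit.

The work closest to ours in method is that of Brunick and Shreve \cite{bs}, who extend Gy\"ongy's mimicking theorem \cite{gy} for It\^o processes. Their Corollary 3.7, with zero diffusion, is the case $\cH=\RR^d$ of Theorem~\ref{thm:exist} below. The law of our resampled process is an instance of their \emph{concatenated measure}. The plan of concatenating, using a discrete martingale and taking a weak limit is also theirs. Our contribution is a short, dimension-free execution of that plan, chiefly through Lemma~\ref{lem:residual}. Gluing along a time grid also underlies Lisini's representation of Wasserstein curves \cite{lisini}. The averaging of random velocities appears in the stochastic Euler schemes of Cavagnari, Savar\'e and Sodini \cite{css}, under dissipativity assumptions.

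\section{Marginal preservation on Hilbert space}
\label{sec:main}

Let $\cH$ be a separable Hilbert space, and give $\cC=C([0,1];\cH)$ the supremum norm. The space $\cC$ is Polish, and the evaluation maps generate its Borel $\sigma$-field. A continuous process $\XX=\{X_t\}_{t\in[0,1]}$ is thus a random element of $\cC$. We write $\mu_t$ for the law of $X_t$. Integrals of $\cH$-valued functions are Bochner integrals.

\subsection{Definitions and assumptions}

We recall the setting of \cite{zs}. In this subsection, $\XX$ has continuously differentiable paths.

\begin{defi}\label{def:v}
An \emph{expected velocity} of $\XX$ is a Borel map $v:[0,1]\times\cH\to\cH$ such that, for each $t$,
\begin{equation}\label{eq:v}
v(t,X_t)=\EE[\dot X_t\mid X_t]\quad\text{almost surely},
\end{equation}
and $v(t,\cdot)$ vanishes outside the support of $\mu_t$.
\end{defi}

A \emph{solution starting from $u\in\cH$} is a curve $z\in\cC$ for which $s\mapsto v(s,z(s))$ is integrable and
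\begin{equation}\label{eq:ivp}
z(t)=u+\int_0^t v(s,z(s))\,ds,\qquad t\in[0,1].
\end{equation}

\begin{assumption}\label{ass:ivp}
For each $u\in\cH$, Equation~\eqref{eq:ivp} has exactly one solution $\Phi(u)$. This solution is $C^1$, and $\Phi:\cH\to\cC$ is continuous.
\end{assumption}

\begin{assumption}\label{ass:int}
Both $\int_0^1\EE\norm{v(t,X_t)}\,dt$ and $\EE\sup_t\norm{\dot X_t}$ are finite.
\end{assumption}

\begin{defi}
The process $\XX$ is \emph{rectifiable} if Assumptions~\ref{ass:ivp} and~\ref{ass:int} hold. Its \emph{rectified flow} is then $\ZZ=\Phi(Z_0)$, where $Z_0\sim\mu_0$.
\end{defi}

We have spelled out two conventions that the proof in \cite{zs} also uses: $v$ is jointly Borel, and uniqueness refers to all solutions of \eqref{eq:ivp}. Section~\ref{app:remarks} shows that a jointly Borel version always exists, and that the theorem would be false if uniqueness were required only among $C^1$ curves.

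\subsection{The main theorem}

\begin{thm}[Zhang and Scott \cite{zs}]\label{thm:main}
If $\XX$ is rectifiable and $\ZZ$ is its rectified flow, then $Z_t\eqd X_t$ for every $t\in[0,1]$.
\end{thm}

Uniqueness enters only at the last step of the proof. Everything before that step establishes the following existence statement, whose hypotheses are weaker.

\begin{thm}\label{thm:exist}
Let $\XX$ have absolutely continuous paths, with $\EE\int_0^1\norm{\dot X_t}\,dt<\infty$. Let $v$ be a Borel field satisfying \eqref{eq:v} for almost every $t$. Then there is a continuous process $\YY$ such that $Y_t\eqd X_t$ for every $t$ and, almost surely, $\YY$ solves \eqref{eq:ivp} with $u=Y_0$.
\end{thm}

Both theorems are proved in Section~\ref{app:main}.

\subsection{Extensions}

Neither the regularity of the solutions nor the continuity of $\Phi$ is needed for marginal preservation.

\begin{cor}\label{cor:ae}
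In the setting of Theorem~\ref{thm:exist}, suppose that \eqref{eq:ivp} has at most one solution for $\mu_0$-almost every $u$. If $\ZZ$ is a random solution with $Z_0\sim\mu_0$, then $Z_t\eqd X_t$ for every $t$.
\end{cor}

The inner product is used in only one estimate, and it too can be removed.

\begin{prop}\label{prop:banach}
Theorems~\ref{thm:main} and~\ref{thm:exist} and Corollary~\ref{cor:ae} hold in every separable Banach space, where an absolutely continuous path means an indefinite Bochner integral.
\end{prop}

The proofs are in Section~\ref{app:ext}.

\section{Connections to other proofs}
\label{sec:compare}

\subsection{Comparison with proofs by superposition}

The proof in \cite{zs} derives the continuity equation for cylindrical test functions. It then approximates Lipschitz functions by cylindrical ones, with control of their asymptotic Lipschitz constants, in order to apply \cite[Theorem 3.4]{st}. Finally it recovers the ODE coordinate by coordinate. The quoted theorem depends in turn on the decomposition of acyclic normal metric currents \cite{ps}.

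One can shorten this reduction by mapping $\cH$ into $\RR^\infty$ and quoting \cite{at}, but the main work then remains inside the citation. Written out, that route consists of mollification, the method of characteristics, a compactness argument to remove the mollifier, and a second compactness argument to let the dimension grow. The marginals change with each approximation.

Our proof has one family of approximating processes and one weak limit. Every process in it has exactly the marginals $\mu_t$. Tightness at a fixed time is therefore automatic in any dimension, and a single $L^1$ approximation of $v$ serves all the processes at once.

\subsection{Comparison with the mimicking theorem}

The driving process in \cite{bs} is $\RR^d$-valued. Applying that result to a finite-dimensional projection $\pi X_t$ gives the field $\EE[\pi\dot X_t\mid \pi X_t]$, which in general differs from $\pi v(t,X_t)$. A further limit would be needed to reach Theorem~\ref{thm:main}.

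The proof in \cite[Sections 4--7]{bs} also covers diffusion terms and path functionals. It tracks semimartingale characteristics under concatenation, samples at random times, and treats martingales built from uniformly integrable processes. We instead approximate the velocity error once, by a bounded Lipschitz function of time and path. After that, a deterministic grid and the Pythagorean theorem suffice.

\section{Conclusion and limitations}
\label{sec:end}

Marginal preservation in Hilbert space follows from conditional resampling, orthogonality and compactness. The argument is short because it starts from a process. It does not reprove the superposition principle for a solution of the continuity equation that is given only through its marginals. It also gives no rate of convergence, and no criterion for uniqueness in \eqref{eq:ivp}.

\appendix

\section{Proofs and technical remarks}

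In Sections~\ref{app:tools}--\ref{app:main}, $\XX$ and $v$ are as in Theorem~\ref{thm:exist}.

\subsection{Notation and standard facts}
\label{app:tools}

Besides the existence of regular conditional distributions on Polish spaces, we use the following facts. A general reference is \cite{kal}.

\begin{itemize}
\item[(F1)] \emph{Density.} If $\nu$ is a Borel probability measure on a metric space $S$, then bounded Lipschitz maps $S\to\cH$ are dense in $L^1(\nu;\cH)$. Indeed, simple functions are dense, Borel sets are approximated from inside by closed sets $F$, and $(1-j\operatorname{dist}(\cdot,F))_+\to\mathbf 1_F$ as $j\to\infty$.

\item[(F2)] \emph{Weak compactness.} On a Polish space, each probability measure is tight, and each tight sequence has a weakly convergent subsequence. If $\nu_j\to\nu$ weakly and $f\ge0$ is continuous, then $\int f\,d\nu\le\liminf_j\int f\,d\nu_j$.

\item[(F3)] \emph{Arzel\`a--Ascoli.} An equicontinuous subset of $\cC$ is relatively compact if its values at each rational time lie in a compact subset of $\cH$.
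\end{itemize}

For $z\in\cC$, let $\dot z(t)=\lim_{j\to\infty}j\,[z((t+1/j)\wedge1)-z(t)]$ if the limit exists, and $\dot z(t)=0$ otherwise. This is a Borel function of $(t,z)$. For absolutely continuous $z$, it is the usual derivative at almost every $t$.

For a Borel field $w:[0,1]\times\cH\to\cH$, define its norm and its \emph{residual} by
\[
\norm{w}_1=\int_0^1\!\!\int_{\cH}\norm{w(s,x)}\,d\mu_s(x)\,ds,
\qquad
R^w_t(z)=z(t)-z(0)-\int_0^t w(s,z(s))\,ds .
\]
Conditional Jensen gives $\norm v_1\le\EE\int_0^1\norm{\dot X_s}\,ds<\infty$. Suppose that $\norm w_1<\infty$ and that $\YY$ is any continuous process with marginals $\mu_t$. By Fubini's theorem, $t\mapsto R_t^w(\YY)$ is almost surely well defined and continuous, and
\begin{equation}\label{eq:swap}
\EE\norm{R^v_t(\YY)-R^w_t(\YY)}\le\norm{v-w}_1 .
\end{equation}

\subsection{Resampled processes}
\label{app:resample}

Fix a grid $0=t_0<t_1<\dots<t_n<t_{n+1}=1$. Let $K_k(x,\cdot)$ be the conditional law of the whole path $\XX$ given $X_{t_k}=x$. Define a Markov chain $\XX^0,\dots,\XX^n$ in $\cC$ by drawing $\XX^0$ from the law of $\XX$, and then drawing $\XX^k$ from $K_k(X^{k-1}_{t_k},\cdot)$. Write $\cF_k=\sigma(\XX^0,\dots,\XX^k)$.

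\begin{lem}\label{lem:chain}
For $1\le k\le n$, we have $\XX^k\eqd\XX$, and $X^k_{t_k}=X^{k-1}_{t_k}$ almost surely. Moreover, for bounded Borel $f:\cC\to\cH$,
\[
\EE[f(\XX^k)\mid\cF_{k-1}]\eqd\EE[f(\XX)\mid X_{t_k}].
\]
\end{lem}

\begin{proof}
If $\XX^{k-1}\eqd\XX$, then $X^{k-1}_{t_k}\sim\mu_{t_k}$, so $(X^{k-1}_{t_k},\XX^k)\eqd(X_{t_k},\XX)$. The first two claims follow by induction. Each of the two conditional expectations is the function $x\mapsto\int f(z)\,K_k(x,dz)$ evaluated at a point with law $\mu_{t_k}$.
\end{proof}

The \emph{resampled process} of the grid is
\[
Y_t=X^k_t\qquad\text{for }t\in[t_k,t_{k+1}],\quad 0\le k\le n.
\]
By Lemma~\ref{lem:chain}, the pieces join almost surely into an absolutely continuous path, and $Y_t\sim\mu_t$ for every $t$. The next lemma is the main step: for a suitable grid, $\YY$ nearly solves the ODE.

\begin{lem}\label{lem:residual}
For every $\epsilon>0$, some resampled process satisfies $\sup_t\EE\norm{R^v_t(\YY)}\le4\epsilon$.
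\end{lem}

\begin{proof}
\emph{Choice of the grid.} Let $\xi(s,z)=\dot z(s)-v(s,z(s))$. Apply (F1) on $[0,1]\times\cC$, with the product of Lebesgue measure and the law of $\XX$. We obtain a constant $M$ and an $M$-Lipschitz map $\zeta$ with $\norm\zeta\le M$, such that
\[
g(s):=\EE\norm{\xi(s,\XX)-\zeta(s,\XX)}\qquad\text{satisfies}\qquad\int_0^1g(s)\,ds\le\epsilon .
\]
For almost every $s$, Equation~\eqref{eq:v} says that $\EE[\xi(s,\XX)\mid X_s]=0$, and hence
\begin{equation}\label{eq:centered}
\EE\bigl\lVert\EE[\zeta(s,\XX)\mid X_s]\bigr\rVert\le g(s).
\end{equation}
Fix $n$. For $1\le k\le n$, the points of $(\frac{k-1}n,\frac kn)$ where $g$ is at most its average over that interval form a set of positive measure. Choose $t_k$ in this set so that \eqref{eq:centered} holds at $s=t_k$. Then $\sum_{k=1}^n g(t_k)\le n\epsilon$, and every gap of the grid is at most $h:=2/n$.

\emph{Reduction to a sum.} Fix $t$. For $0\le k\le n$, let $I_k=[t_k,t_{k+1}]\cap[0,t]$, let $a_k$ be its length, and put $\zeta_k=\zeta(t_k,\XX^k)$. Thus $a_k\le h$ and $\sum_k a_k\le1$. By the definition of $\YY$,
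\[
R^v_t(\YY)=\sum_{k=0}^n\int_{I_k}\xi(s,\XX^k)\,ds .
\]
Since $\XX^k\eqd\XX$, we have $\EE\norm{\xi(s,\XX^k)-\zeta_k}\le g(s)+Mh$ for $s\in I_k$. Therefore
\begin{equation}\label{eq:one}
\EE\Norm{R^v_t(\YY)-\sum_{k=0}^n a_k\zeta_k}\le\epsilon+Mh .
\end{equation}

\emph{Cancellation.} Put $m_0=0$ and $m_k=\EE[\zeta_k\mid\cF_{k-1}]$ for $k\ge1$. Lemma~\ref{lem:chain} and \eqref{eq:centered} give $\EE\norm{m_k}\le g(t_k)$ for $k\ge1$, so
\begin{equation}\label{eq:two}
\EE\Norm{\sum_{k=0}^n a_km_k}\le h\cdot n\epsilon=2\epsilon .
\end{equation}
Each $\zeta_k-m_k$ is $\cF_k$-measurable and, for $k\ge1$, has mean zero given $\cF_{k-1}$. These variables are therefore orthogonal in $L^2(\PP;\cH)$. Also $\EE\norm{\zeta_k-m_k}^2\le\EE\norm{\zeta_k}^2\le M^2$, so
\begin{equation}\label{eq:three}
\EE\Norm{\sum_{k=0}^n a_k(\zeta_k-m_k)}^2\le M^2\sum_{k=0}^n a_k^2\le M^2h .
\end{equation}
Together, \eqref{eq:one}--\eqref{eq:three} give $\EE\norm{R^v_t(\YY)}\le3\epsilon+Mh+M\sqrt h$ for every $t$. Since $M$ was chosen before $n$, it remains to take $n$ large.
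\end{proof}

\begin{lem}\label{lem:tight}
The laws of the resampled processes, over all grids, form a tight family on $\cC$.
\end{lem}

\begin{proof}
Let $\omega_\delta(z)=\sup_{|t-s|\le\delta}\norm{z(t)-z(s)}$. For every $L>0$,
\[
\omega_\delta(\YY)\le L\delta+\sum_{k=0}^n\int_{t_k}^{t_{k+1}}\bigl(\norm{\dot X^k_s}-L\bigr)_+\,ds .
\]
Take $L=\delta^{-1/2}$ and use $\XX^k\eqd\XX$ to get
\[
\EE\,\omega_\delta(\YY)\le\sqrt\delta+\EE\int_0^1\bigl(\norm{\dot X_s}-\delta^{-1/2}\bigr)_+\,ds .
\]
The right side does not depend on the grid, and it tends to $0$ with $\delta$ by dominated convergence.

Fix $\epsilon>0$, and list the rationals in $[0,1]$ as $q_1,q_2,\dots$. Choose compact sets $A_i\subset\cH$ with $\mu_{q_i}(A_i)\ge1-\epsilon2^{-i}$. By Markov's inequality, choose $\delta_i>0$ with $\PP(\omega_{\delta_i}(\YY)>1/i)\le\epsilon2^{-i}$ for all grids. The closed set
\[
\{z\in\cC:\ z(q_i)\in A_i\text{ and }\omega_{\delta_i}(z)\le1/i\text{ for all }i\}
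\]
is compact by (F3). Every resampled process lies in it with probability at least $1-2\epsilon$.
\end{proof}

\subsection{Proof of the main theorem}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
By Lemma~\ref{lem:residual}, there are resampled processes $\YY^j$ with $\sup_t\EE\norm{R^v_t(\YY^j)}\to0$. By Lemma~\ref{lem:tight} and (F2), we may assume that they converge in law in $\cC$ to a process $\YY$. Evaluation at $t$ is continuous, so $Y_t\sim\mu_t$ for every $t$.

Fix $t$, and let $w$ be a bounded Lipschitz field. Then $R^w_t:\cC\to\cH$ is continuous. Using \eqref{eq:swap} for $\YY$, then (F2), and then \eqref{eq:swap} for $\YY^j$, we find
\begin{align*}
\EE\norm{R^v_t(\YY)}
&\le\EE\norm{R^w_t(\YY)}+\norm{v-w}_1\\
&\le\liminf_j\EE\norm{R^w_t(\YY^j)}+\norm{v-w}_1
\ \le\ 2\norm{v-w}_1 .
\end{align*}
By (F1), the right side can be made arbitrarily small. Hence, almost surely, $R^v_t(\YY)=0$ for all rational $t$, and then for all $t$ by continuity.
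\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A rectifiable process satisfies the hypotheses of Theorem~\ref{thm:exist}. Let $\YY$ be the process it provides. By uniqueness, $\YY=\Phi(Y_0)$ almost surely. Since $\ZZ=\Phi(Z_0)$, $\Phi$ is Borel and $Y_0\eqd Z_0$, the processes $\ZZ$ and $\YY$ have the same law. Thus $Z_t\eqd Y_t\eqd X_t$ for every $t$.
\end{proof}

\subsection{Proofs of the extensions}
\label{app:ext}

\begin{proof}[Proof of Corollary~\ref{cor:ae}]
Take $\YY$ from Theorem~\ref{thm:exist}. Draw $u\sim\mu_0$, and then draw two paths from the conditional laws of $\YY$ given $Y_0=u$ and of $\ZZ$ given $Z_0=u$. These paths have the laws of $\YY$ and $\ZZ$. Almost surely both are solutions starting from $u$, so they coincide.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:banach}]
Only \eqref{eq:three} uses the inner product. Choose linear functionals $\ell_1,\ell_2,\dots$ of norm at most one that separate points. Then $Jx=(2^{-i}\ell_i(x))_{i\ge1}$ is an injective linear contraction into $\ell^2$. The proof of Lemma~\ref{lem:residual}, applied to $J\xi$ with an $\ell^2$-valued $\zeta$, gives $\sup_t\EE\norm{JR^v_t(\YY)}\le4\epsilon$. The proof of Theorem~\ref{thm:exist}, with $JR$ in place of $R$, then gives $JR^v_t(\YY)=0$ for the limit process. Hence $R^v_t(\YY)=0$, and the remaining steps are unchanged.
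\end{proof}

\subsection{Remarks on the assumptions}
\label{app:remarks}

Nothing in this subsection is used in the proofs above.

\paragraph{A Borel velocity exists.}
Suppose that $\XX$ has $C^1$ paths and $\EE\sup_t\norm{\dot X_t}<\infty$. Take a refining sequence of finite Borel partitions that generates the Borel $\sigma$-field of $\cH$. For $x$ in a cell $A$ of the $j$th partition, let $v_j(t,x)=\EE[\dot X_t\mathbf 1_A(X_t)]/\mu_t(A)$, with $0/0=0$. Each $v_j$ is jointly Borel. Let $v=\lim_jv_j$ where the limit exists, and $v=0$ elsewhere. Martingale convergence gives \eqref{eq:v} for every $t$. Finally, set $v=0$ outside the Borel set
\[
\{(t,x):\ \PP(\norm{X_t-x}<1/j)>0\text{ for all }j\}=\{(t,x):\ x\in\operatorname{supp}\mu_t\}.
\]

\paragraph{The meaning of uniqueness.}
The wording of Assumption 2 in \cite{zs} could also be read as asking for uniqueness only within $C^1$. Section A.3.3 of that paper applies uniqueness to absolutely continuous solutions, as we do, and the other reading would make the theorem false. Our example begins by collapsing all mass to a point, as does the nonuniqueness example in \cite[Appendix B.1]{ch}.

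\begin{prop}
There is a process in $\RR^3$ with $C^1$ paths, satisfying Assumption~\ref{ass:int}, with the following properties. For each $u$, Equation~\eqref{eq:ivp} has exactly one $C^1$ solution, and this solution depends continuously on $u$. All these solutions end at $0$, although $\norm{X_1}=4$.
\end{prop}

\begin{proof}
Identify $\RR^3$ with $\mathbb C\times\RR$. Let $G$ be a standard Gaussian vector in $\RR^3$, $\Theta$ a uniform angle and $\sigma$ a uniform sign, all independent. Put
\[
p(t)=(1-3t)_+^2,\qquad r(t)=(3t-1)_+^2,\qquad a(t)=r(t)\,(2-3t)_+^2,
\]
and
\[
X_t=p(t)\,G+\bigl(r(t)e^{i(\Theta+\sigma t)},\ \sigma a(t)\bigr).
\]
The paths are $C^1$, Assumption~\ref{ass:int} holds, and $\norm{X_1}=4$. For $t<1/3$, we have $v(t,x)=\dot p(t)x/p(t)$. Every solution starting from $u$ therefore equals $p(t)u$ on $[0,1/3]$. At $t=1/3$, we have $v=0$.

For $t>1/3$, the support of $\mu_t$ is $\{(y,b):|y|=r(t),\ |b|=a(t)\}$, which omits the origin. The sign $\sigma$ is determined by $X_t$ when $1/3<t<2/3$, and is independent of $X_t$ when $t\ge2/3$. With $\operatorname{sgn}0=0$, the expected velocity on the support is thus
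\[
v(t,(y,b))=\Bigl(\bigl(\dot r(t)/r(t)+i\operatorname{sgn}b\bigr)y,\ \dot a(t)\operatorname{sgn}b\Bigr).
\]
Its norm $c(t)$ depends only on $t$. It is positive and continuous on each of $(1/3,2/3)$ and $(2/3,1)$. Its left and right limits at $2/3$ are $\sqrt{37}$ and $6$.

Let $z$ be a $C^1$ solution. Then $\norm{\dot z(t)}\in\{0,c(t)\}$ for almost every $t>1/3$. By continuity, on each of the two intervals either $\norm{\dot z}\equiv0$ or $\norm{\dot z}\equiv c$. The one-sided limits at $2/3$ must agree, which forces $\dot z\equiv0$ on both. Hence $z(t)=p(t)u$ on $[0,1]$. Conversely, this curve is a $C^1$ solution, because $v(t,0)=0$ for $t\ge1/3$. It depends continuously on $u$ and ends at $0$.
\end{proof}

\end{document}
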